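\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1.}}

\title{Approximating Graphlet Distributions in Streams\\ with Near-Optimal Memory at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-graphlet distribution of an $n$-vertex graph lists the relative frequencies of its connected induced subgraphs on $k$ vertices.
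Bressan, Chan, Kuang and Sozio (2026) approximate it from an edge stream by spending $O(1/c)$ passes and $\tilde O(n^{1+c})$ memory on preprocessing, and then averaging independent samples. Additive error $\alpha$ takes order $\alpha^{-2}$ such samples.
We lower both costs. For every fixed $k\ge3$, our algorithm makes $k$ passes in total and uses $O(n+\sqrt n/\alpha)$ words.
Its error thus decays as the inverse of the memory, whereas that of independent sampling decays as the inverse square root.
We prove that every constant-pass algorithm needs $\Omega(\min\{n^2,\,n+\sqrt n/\alpha\})$ bits, which determines the memory complexity up to one logarithmic factor for all $\alpha<1/4$.
We also prove that $\Omega(k)$ passes are necessary to attain this memory bound.
\end{abstract}

\section{Introduction}

Any $k$ vertices of a graph $G$ that induce a connected subgraph form a \emph{$k$-graphlet}. Grouping the $k$-graphlets by isomorphism type and normalizing the counts gives the \emph{$k$-graphlet distribution}, a standard summary of the local structure of a network. We ask how much memory it takes to approximate this distribution within an additive error $\alpha$, when the edges of $G$ can only be scanned a few times.

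If $G$ fits in memory, one can draw uniform graphlets with the algorithm of Bressan~\cite{B23} and report their empirical frequencies. That algorithm relies on a \emph{degree-dominating order}, obtained by repeatedly deleting a vertex of maximum degree. Bourreau et al.~\cite{BBCKS} brought it to the streaming model by computing an approximate order in $O(\log n)$ passes and $\tilde O(n)$ memory.\footnote{$\tilde O(\cdot)$ suppresses polylogarithmic factors.} Bressan, Chan, Kuang and Sozio~\cite{BCKS} then computed the order in $O(1/c)$ passes and $\tilde O(n^{1+c})$ memory, for any $c>0$. In their main theorem this preprocessing is followed by a sampling phase with memory $M$ and $O\big(\frac{k^{O(k)}}{\alpha^4M}\ln\frac1\delta\big)$ passes, where $\delta$ is the failure probability. Samples are drawn in batches, and a batch takes at least $k$ passes. The sample bound in \cite[Section 4]{BCKS} actually gives $\alpha^{-2}$ in place of $\alpha^{-4}$, and we always compare against this stronger form.

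For fixed $k$ and a constant number of passes, the resulting memory bound is $\tilde O(n^{1+c}+\alpha^{-2})$, while the lower bound of~\cite{BBCKS} is $\Omega(n)$. This leaves two questions. The first is whether the factor $n^c$ is needed. The second concerns the term $\alpha^{-2}$, which is unavoidable when averaging independent samples. It dominates at high accuracy, and at $\alpha=1/n$ it is already as large as the adjacency matrix. Is this term inherent in the problem? We show that the answer to both questions is no, and we identify the correct bound.

\subsection{Contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $T\ge1$ be integers and let $\alpha,\delta\in(0,1)$. From the edge stream of any simple $n$-vertex graph, Algorithm~\ref{alg:full} computes an estimate $\hat\bmu$ of its $k$-graphlet distribution $\bmu$ as follows.
\begin{itemize}
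\item Preprocessing is deterministic and takes $k-2$ passes and $O(kn)$ words.
\item Estimation takes $2T$ passes and, in the worst case,
\[
O\left(\Big(kn+n\log T+\frac{k^{O(k)}}{\alpha}\sqrt{\frac nT}\,\Big)\ln\frac2\delta\right)\ \text{words.}
\]
\item With probability at least $1-\delta$ we have $\|\hat\bmu-\bmu\|_2\le\alpha$, and hence $\|\hat\bmu-\bmu\|_\infty\le\alpha$.
\end{itemize}
In particular, for fixed $k$ and $\delta$, a total of $k$ passes and $O(n+\sqrt n/\alpha)$ words suffice.
\end{theorem}

The quantity $\sqrt n/\alpha$ is the geometric mean of $n$ and $\alpha^{-2}$, so it never exceeds their sum. At $\alpha=n^{-1/2}$ the memory is still $O(n)$ words, and at $\alpha=1/n$ it is $O(n^{3/2})$ instead of $n^2$. In the format of~\cite{BCKS}, for fixed $k$ and $\delta$, memory $\tilde O(M)$ with $M\ge n$ yields $k+O\big(\frac nM\cdot\frac1{\alpha^2M}\big)$ passes.

The algorithm computes no vertex order. Its outline is as follows.

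\begin{framed}
\noindent\textbf{Preprocessing}
\begin{enumerate}
\item[(a)] Weigh each vertex by the short walks that start at it.
\item[(b)] Turn the weights into sampling rates.
\end{enumerate}
\noindent\textbf{Estimation}
\begin{enumerate}
\item[(c)] Color the vertices at random, and independently mark some of them. Store the edges whose ends have compatible colors, and the edges with a marked end.
\item[(d)] Count the graphlets with compatible colors. In one more pass, subtract a mean-zero correction computed from the marked vertices.
\end{enumerate}
\end{framed}

The main idea is the correction in step (d). It makes the contributions of two graphlets \emph{exactly uncorrelated} unless they share at least three vertices. The rates in step (b) control the remaining correlations on graphs with arbitrary degrees. As a result, $M\ge n$ words give the variance bound of $k^{-O(k)}M^2/n$ independent uniform samples.

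We complement the algorithm with two lower bounds. In both, $k$ is fixed, and the algorithm must achieve $L_\infty$ error $\alpha$ with probability at least $2/3$.

\begin{theorem}\label{thm:memory}
For every $k\ge3$ and $0<\alpha<1/4$, any $p$-pass algorithm needs
$\Omega\big(\frac1p\min\{n^2,\ n+\sqrt n/\alpha\}\big)$ bits of memory.
\end{theorem}

\begin{theorem}\label{thm:passes}
If $1\le p\le(k-10)/4$ and $\alpha=n^{-1/2}$, then any $p$-pass algorithm needs $\Omega(n^{1+1/k^2}/\log n)$ bits of memory.
\end{theorem}

Since $n^2$ bits store the whole graph, Theorems~\ref{thm:main} and~\ref{thm:memory} match within a factor $O(\log n)$ for every constant $p\ge k$ and every $\alpha<1/4$. By Theorem~\ref{thm:passes}, our number of passes is also optimal for this memory bound, up to an absolute constant factor.

These results concern passes and memory. Our algorithm enumerates $k$-subsets of vertices and takes $n^{O(k)}$ time per run and per pass, so it is slower than those of~\cite{BBCKS,BCKS}. We report no experiments.

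\subsection{Related Work}

The closest works are~\cite{BBCKS,BCKS}, discussed above. For $k=3$ the problem amounts to estimating transitivity, for which Jha, Seshadhri and Pinar~\cite{JSP} obtain $O(\sqrt n)$ space at constant accuracy under assumptions on the graph. A related line of work approximates the count of a single pattern within a relative error, in space that depends on that count; see~\cite{KKP,FP} and, recently,~\cite{LNP,EGLM}. Sawettamalya and Yu~\cite{SY} use a gap-majority lemma to prove a single-pass lower bound for counting triangles. Our bounds are worst-case in $n$ and $\alpha$, and allow several passes.

Our estimator combines two known sampling schemes. Keeping monochromatic edges is the colorful sampling of Pagh and Tsourakakis~\cite{PT}. Keeping the neighborhoods of random vertices, with Horvitz--Thompson weights, is analyzed by Klusowski and Wu~\cite{KW}. We study the combination through Hoeffding's orthogonal decomposition~\cite{Hoeffding}. Removing the low-order terms of this decomposition is a classical way to reduce variance, used in Latin hypercube and orthogonal array designs~\cite{Stein,KZ}. Variance reduction also turns a quadratic dependence on the accuracy into a linear one in trace estimation~\cite{Hutch}. What we add is a way to cancel all terms of order at most two using only what a stream lets us store, together with rates that work on every graph. The analysis of the rates uses an inequality of Sidorenko~\cite{Sid}.

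The $\Omega(n/p)$ term in Theorem~\ref{thm:memory} is essentially the bound of~\cite{BBCKS}. The other term comes from Gap-Hamming~\cite{CR}. Its reduction encodes signs by parallel or crossed edges, a familiar device in streaming lower bounds~\cite{VY}. Theorem~\ref{thm:passes} builds on the pointer-chasing bound and the overlay construction of Guruswami and Onak~\cite{GO}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects tools. Section~\ref{sec:rates} describes the preprocessing. Section~\ref{sec:estimate} develops the estimator and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the two lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Computational Model}

The input is a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges. We write $d_v$ for the degree of $v$, always measured in $G$. We identify a graphlet with its vertex set, and all graphlets have $k$ vertices. Let $g_1,\dots,g_{m_k}$ be the connected $k$-vertex graphs up to isomorphism, and let $l_i$ count the graphlets of type $g_i$. Put
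\[
\bl=(l_1,\dots,l_{m_k}),\qquad L=\sum_il_i,\qquad \bmu=\bl/L,\qquad \Phi=\sum_{v\in V}d_v^{\,k-1}.
\]
We assume $L\ge1$, so that $\bmu$ is defined. For $J\subseteq V$, let $N_J$ be the number of graphlets containing $J$.

The algorithm knows $V$. A pass presents every edge once, in adversarial order. A word has $O(\log n)$ bits. Our algorithm keeps $O(\ln\frac2\delta)$ counters for each of the $m_k$ output coordinates. We do not charge for them in Theorem~\ref{thm:main}; for fixed $k$ they are absorbed by the stated bound.

\subsection{Graphlets and Degrees}

The next two lemmas relate graphlet counts to degrees, in the manner of~\cite{B23}.

\begin{lemma}\label{lem:grow}
Let $I\subseteq V$ with $1\le|I|\le k$. At most $(kd)^{k-|I|}$ graphlets contain $I$ and consist only of vertices of degree at most $d$.
\end{lemma}
\begin{proof}
By connectivity, such a graphlet arises from $I$ in $k-|I|$ steps, each adding a neighbor of a vertex already present. Each step has at most $kd$ choices.
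\end{proof}

\begin{lemma}\label{lem:L}
We always have $L\le k^{k-1}\Phi$. If $m\ge kn$, then also $\Phi\le2k^kL$.
\end{lemma}
\begin{proof}
For the first bound, charge each graphlet to one of its vertices $z$ of largest degree, and apply Lemma~\ref{lem:grow} with $I=\{z\}$ and $d=d_z$.

For the second, a vertex and any $k-1$ of its neighbors form a graphlet, and each graphlet arises in this way at most $k$ times. As $\binom d{k-1}\ge(d/k)^{k-1}$ for $d\ge k$, the vertices of degree at least $k$ contribute at most $k^kL$ to $\Phi$. The others contribute at most $nk^{k-1}$. This is at most $\Phi/2$, because $\Phi\ge n(2m/n)^{k-1}\ge n(2k)^{k-1}$ by convexity.
\end{proof}

\subsection{Communication Lower Bounds}

The following facts are used only in Section~\ref{sec:lower}. They apply to public-coin protocols with error probability at most $1/4$.

\begin{fact}[Disjointness~\cite{KS}]\label{fact:disj}
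Two players holding subsets of $[N]$ need $\Omega(N)$ bits to decide whether the sets intersect.
\end{fact}

\begin{fact}[Gap-Hamming {\cite[Theorem 2.6]{CR}}]\label{fact:ghd}
Two players holding $x,y\in\{\pm1\}^N$ with $|\langle x,y\rangle|\ge\sqrt N$ need $\Omega(N)$ bits to determine the sign of $\langle x,y\rangle$.
\end{fact}

The last problem has parameters $N,h,t,r$ and $2h$ players. For $i\in[h]$, player $i$ holds functions $f_{i,1},\dots,f_{i,t}$ and player $h+i$ holds functions $f'_{i,1},\dots,f'_{i,t}$, all from $[N]$ to $[N]$. The players write on a blackboard in the order $1,\dots,2h$ for $h-1$ rounds, and the last player gives the answer. The answer is $1$ if and only if some function takes one value at least $r$ times, or
\begin{equation}\label{eq:chase}
f_{1,j}(f_{2,j}(\cdots f_{h,j}(1)\cdots))=f'_{1,j}(f'_{2,j}(\cdots f'_{h,j}(1)\cdots))
\end{equation}
for some $j\in[t]$.

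\begin{fact}[Pointer chasing {\cite[Section 6]{GO}}]\label{fact:go}
Fix $h\ge2$. For all large $N$ there is $r=O(\log N)$ such that, for $1\le t\le N^{1/(4h)}$, this problem needs $\Omega(tN/\log N)$ bits.
\end{fact}

The bound in~\cite{GO} is $\Omega(tN/(h^{16}\log N))-O(ht^2)$, for private coins and error $1/3$. It implies the form above by Newman's theorem~\cite{Newman}, which replaces public coins by $O(\log N)$ bits written by the first player.

\section{Computing the Sampling Rates}\label{sec:rates}

A vertex of small degree can lie in many graphlets if it is close to a vertex of large degree. Such a vertex should be sampled more often than its degree suggests. We capture this effect by counting walks. A graph with at most $kn$ edges can simply be stored, so we assume $m>kn$ until Section~\ref{sec:complete}.

\subsection{Vertex Weights in $k-2$ Passes}

\begin{definition}
The \emph{weight} of a vertex $u$ is
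\[
B_u=\sum_{\ell=0}^{k-3}\ \sum_{u=v_0,v_1,\dots,v_\ell}d_{v_\ell}^{\,k-1-\ell},
\]
where the inner sum is over all walks of length $\ell$ from $u$. The total weight is $Z=\sum_uB_u$.
\end{definition}

\begin{algorithm}[ht]
\caption{\textsc{Weights}$(G,k)$}\label{alg:weights}
In one pass, compute $d_u$ and set $b_0(u)\gets d_u^2$ for all $u$\;
\For{$i\gets1$ \KwTo $k-3$}{
In one pass, compute $b_i(u)\gets d_u^{\,i+2}+\sum_{v:\,uv\in E}b_{i-1}(v)$ for all $u$\;}
\Return the degrees and $b_{k-3}$\;
\end{algorithm}

In Algorithm~\ref{alg:weights}, induction on $i$ shows that $b_i(u)$ is the sum of $d_{v_\ell}^{\,i+2-\ell}$ over all walks from $u$ of length $\ell\le i$. Hence $b_{k-3}(u)=B_u$. The algorithm makes $k-2$ passes. It keeps three vectors at a time, with entries at most $kn^{k-1}$, and so uses $O(kn)$ words.

We need two properties of the weights. The first is that their total is comparable to $L$. The inequality behind it is a case of Sidorenko's~\cite{Sid}, and we give the random-walk proof of Levin and Peres~\cite{LP}.

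\begin{lemma}\label{lem:Z}
$Z\le k\Phi\le2k^{k+1}L$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:L} it suffices to show that each length $\ell$ contributes at most $\Phi$ to $Z$. This is clear for $\ell=0$. For $\ell\ge1$, give the walk $v_0,\dots,v_\ell$ the mass $\nu=1/(d_{v_1}\cdots d_{v_{\ell-1}})$. Then $\nu/(2m)$ is the law of the stationary random walk. So, for every position $i$, the walks with $v_i=v$ have total mass $d_v$. The contribution of length $\ell$ is
\[
\sum_{v_0,\dots,v_\ell}\nu\cdot d_{v_1}\cdots d_{v_{\ell-1}}\,d_{v_\ell}^{\,k-1-\ell}.
\]
The product of degrees has $k-2$ factors. By the AM--GM inequality it is at most the average of their $(k-2)$-th powers. Each such power sums against $\nu$ to $\sum_vd_v\cdot d_v^{\,k-2}=\Phi$.
\end{proof}

The second property is that a set lying in many graphlets has a vertex of large weight. Write $D_J=\max_{v\in J}d_v$.

\begin{lemma}\label{lem:ext}
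If $3\le|J|\le k$, then $N_J\,D_J^{\,|J|-1}\le k^{k-2}\max_{u\in J}B_u$.
\end{lemma}
\begin{proof}
Let $j=|J|$. For each graphlet $S\supseteq J$, pick a vertex $z\in S$ of largest degree, and charge $S$ to a shortest path $v_0,\dots,v_\ell=z$ from $J$ to $z$ in $G[S]$. Only $v_0$ belongs to $J$. Hence $J$ and the path together have $j+\ell$ vertices, and $\ell\le k-j\le k-3$.

By Lemma~\ref{lem:grow}, this path is charged at most $(kd_z)^{k-j-\ell}$ times. If it is charged at all, then $D_J\le d_z$. Its contribution to $N_JD_J^{\,j-1}$ is therefore at most $k^{k-3}d_z^{\,k-1-\ell}$. Summing over the paths gives $N_JD_J^{\,j-1}\le k^{k-3}\sum_{u\in J}B_u$, and $j\le k$.
\end{proof}

\subsection{From Weights to Rates}

Fix a memory parameter $M\ge n$. For each vertex $v$ define
\begin{equation}\label{eq:q}
\pi_v=\frac1n+\frac{B_v}Z,\qquad
q_v=\text{the largest power of two that is at most }\max\Big\{1,\frac{d_v}{M\pi_v}\Big\}.
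\end{equation}
The sampling rate of $v$ will be $1/q_v$. Note that $1\le q_v\le n$. Since $d_v/q_v\le2M\pi_v$ and $\sum_v\pi_v=2$,
\begin{equation}\label{eq:budget}
\sum_v\frac{d_v}{q_v}\le4M.
\end{equation}
The two terms of $\pi_v$ give two upper bounds:
\begin{equation}\label{eq:qbounds}
q_v>1\quad\Longrightarrow\quad q_v\le\frac{d_v\,n}M\quad\text{and}\quad q_v\le\frac{d_v\,Z}{MB_v}.
\end{equation}

\section{Approximating the $k$-Graphlet Distribution}\label{sec:estimate}

We begin with some intuition. Suppose $G$ is $d$-regular and $M=nr$. Color the vertices randomly with $d/r$ colors, store the roughly $M$ monochromatic edges, and count the monochromatic graphlets. Two graphlets that share at most one vertex are counted independently. Pairs that share $j\ge2$ vertices contribute about $1/(nr^{j-1})$ to the relative variance. The term $j=2$ is $1/M$, as for independent sampling, while the term $j=3$ is only $n/M^2$. Our aim is to cancel the term $j=2$.

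\subsection{Sampling with a Correction}

Make all of the following choices independently. Each vertex $v$ draws a uniform \emph{color} $\chi_v\in\{0,\dots,q_v-1\}$, and joins the set $R$ of \emph{marked} vertices with probability $1/q_v$. Two vertices $u,v$ are \emph{compatible} if $\chi_u\equiv\chi_v$ modulo $\min\{q_u,q_v\}$.

Let $Q=\max_vq_v$, which is a multiple of every $q_v$. For $0\le t<Q$ put
\[
\xi_v(t)=q_v\,\one[t\equiv\chi_v\ (\mathrm{mod}\ q_v)],\qquad \rho_v=q_v\,\one[v\in R].
\]
Both variables have expectation $1$. For $J\subseteq V$ define
\[
X_J=\frac1Q\sum_{t=0}^{Q-1}\prod_{v\in J}\xi_v(t),\qquad
Y_J=\frac1Q\sum_{t=0}^{Q-1}\prod_{v\in J}(\xi_v(t)-1),\qquad
\rho_J=\prod_{v\in J}\rho_v.
\]
For every value of $\chi_v$, the average of $\xi_v(t)$ over $t$ is exactly $1$. Together with the expansion of the product in $X_J$, this gives
\begin{equation}\label{eq:XY}
X_J=\sum_{I\subseteq J}Y_I,\qquad Y_\emptyset=1,\qquad Y_{\{v\}}=0.
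\end{equation}

We assign to each $k$-set $S$ the coefficient
\begin{equation}\label{eq:w}
w(S)=X_S-\sum_{P\in\binom S2}Y_P\,\rho_{S\setminus P}.
\end{equation}
When all $q_v$ are equal, $X_S$ is the usual weight of a monochromatic set. The sum over pairs is the correction, and it may make $w(S)$ negative.

For a graph $F$ on $V$, let $\tau_F(S)\in\mathbb R^{m_k}$ be the $i$-th unit vector if $F[S]$ is isomorphic to $g_i$, and zero if $F[S]$ is disconnected. Our estimate of $\bl$ is
\begin{equation}\label{eq:est}
\hat\bl=\sum_{S\in\binom Vk}w(S)\,\tau_G(S).
\end{equation}

\subsection{Bounding the Variance}

Let $\omega_v=(\chi_v,\rho_v)$. Call a random variable \emph{$J$-pure} if it depends only on $(\omega_v)_{v\in J}$, and its expectation over any one $\omega_v$ with $v\in J$ is zero when the others are fixed. If $J\ne J'$, then a $J$-pure variable and a $J'$-pure variable are orthogonal: take the expectation of their product first over $\omega_v$, for some $v$ in exactly one of the two sets. The variable $Y_J$ is $J$-pure. For $|J|\ge3$, so is
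\[
W_J=Y_J-\sum_{P\in\binom J2}Y_P\prod_{v\in J\setminus P}(\rho_v-1).
\]
The next lemma says that the correction removes all terms of order two.

\begin{lemma}\label{lem:cancel}
For every $k$-set $S$ we have $w(S)=1+\sum_{J\subseteq S,\ |J|\ge3}W_J$.
\end{lemma}
\begin{proof}
By \eqref{eq:XY},
\[
X_S=1+\sum_{P\in\binom S2}Y_P+\sum_{J\subseteq S,\ |J|\ge3}Y_J.
\]
Writing $\rho_v=1+(\rho_v-1)$ gives, for each pair $P\subseteq S$,
\[
Y_P\,\rho_{S\setminus P}=Y_P+\sum_{P\subsetneq J\subseteq S}Y_P\prod_{v\in J\setminus P}(\rho_v-1).
\]
Substitute both identities into \eqref{eq:w}. The isolated terms $Y_P$ cancel, and grouping the rest by $J$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:W}
If $3\le|J|\le k$, then $N_J\,\E[W_J^2]\le k^kZn/M^2$.
\end{lemma}
\begin{proof}
If $q_v=1$ for some $v\in J$, then $\xi_v(t)-1$ and $\rho_v-1$ vanish identically, and $W_J=0$. So assume that $q_v>1$, and hence that \eqref{eq:qbounds} applies, for all $v\in J$.

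Let $I\subseteq J$ and $y\in I$. Bounding $\xi_v(t)$ by $q_v$ for $v\ne y$ and averaging $\xi_y(t)$ over $t$ shows that $0\le X_I\le\prod_{v\in I\setminus\{y\}}q_v$. Moreover $\E[X_I]=1$, and the terms of the sum in \eqref{eq:XY} are orthogonal. Therefore
\begin{equation}\label{eq:Y2}
\E[Y_I^2]\le\E[X_I^2]\le\prod_{v\in I\setminus\{y\}}q_v\qquad\text{for every }y\in I.
\end{equation}
The variables $\rho_v-1$ are independent of each other and of the colors, with mean $0$ and variance $q_v-1$. The sets $J\setminus P$ are distinct and nonempty. Hence all cross terms in $W_J^2$ have mean zero, and
\begin{equation}\label{eq:W2}
\E[W_J^2]=\E[Y_J^2]+\sum_{P\in\binom J2}\E[Y_P^2]\prod_{v\in J\setminus P}(q_v-1).
\end{equation}

Let $j=|J|$, let $a\in J$ minimize $q_a$, and let $u\in J$ maximize $B_u$. Apply \eqref{eq:Y2} to each term of \eqref{eq:W2}, with $I=J$ or $I=P$, always choosing $y\ne a$. This bounds the term by $\prod_{v\in J\setminus\{y\}}q_v$, a product of $q_a$ and $j-2$ other factors. By \eqref{eq:qbounds} we have $q_a\le q_u\le D_JZ/(MB_u)$, and every other factor is at most $D_Jn/M$. There are at most $k^2$ terms, so
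\[
\E[W_J^2]\le k^2\cdot\frac ZM\Big(\frac nM\Big)^{j-2}\cdot\frac{D_J^{\,j-1}}{B_u}.
\]
Finally, $(n/M)^{j-2}\le n/M$ because $j\ge3$ and $M\ge n$, and $N_JD_J^{\,j-1}\le k^{k-2}B_u$ by Lemma~\ref{lem:ext}.
\end{proof}

\begin{theorem}\label{thm:var}
Let $C_k=2^{k+1}k^{2k+1}$. For every family $\cF$ of graphlets of $G$, the sum $\sum_{S\in\cF}w(S)$ has expectation $|\cF|$ and variance at most $C_k\,\frac n{M^2}\,L\,|\cF|$.
\end{theorem}
\begin{proof}
Let $N_J^{\cF}\le N_J$ be the number of members of $\cF$ containing $J$. By Lemma~\ref{lem:cancel}, the sum equals $|\cF|+\sum_JN_J^{\cF}W_J$, where $J$ ranges over the sets of size $3,\dots,k$. The $W_J$ have mean zero and are pairwise orthogonal. By Lemma~\ref{lem:W}, the variance is
\[
\sum_J(N_J^{\cF})^2\,\E[W_J^2]\ \le\ \frac{k^kZn}{M^2}\sum_JN_J^{\cF}\ \le\ \frac{k^kZn}{M^2}\cdot2^k|\cF|.
\]
Lemma~\ref{lem:Z} completes the proof.
\end{proof}

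\subsection{Evaluating the Estimator in Two Passes}

The correction in \eqref{eq:w} involves arbitrary pairs $P$, and we cannot store the adjacency of all of them. However, each of its terms depends on at most one pair that we do not store. A second pass can therefore account for these pairs one edge at a time. In Algorithm~\ref{alg:round}, $H+P$ denotes the graph $H$ with the edge $P$ added if it is absent.

\begin{algorithm}[ht]
\caption{\textsc{Estimate}$(G,k,(q_v)_{v\in V})$}\label{alg:round}
Draw and store the colors $\chi_v$ and the set $R$\;
In one pass, store the graph $H$ on $V$ formed by the edges that have compatible ends or an end in $R$\;
$\hat\bl\gets\sum_{S\in\binom Vk}w(S)\,\tau_H(S)$\;
\ForEach{edge $P$ read in a second pass}{
$\hat\bl\gets\hat\bl-Y_P\sum_{S\in\binom Vk:\,P\subseteq S}\rho_{S\setminus P}\,\big(\tau_{H+P}(S)-\tau_H(S)\big)$\;}
\Return $\hat\bl$\;
\end{algorithm}

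\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} returns the vector \eqref{eq:est}. For every $\lambda>0$, the graph $H$ has more than $16M+2\lambda n$ edges with probability at most $2e^{-\lambda}$.
\end{lemma}
\begin{proof}
\textbf{Correctness.}
The graphs $G$ and $H$ agree on every pair that is compatible or meets $R$. If $X_S\ne0$, then some $t$ satisfies $t\equiv\chi_v\pmod{q_v}$ for all $v\in S$. Since the $q_v$ are powers of two, all pairs in $S$ are then compatible, and $\tau_G(S)=\tau_H(S)$.

If $\rho_{S\setminus P}\ne0$, then every pair in $S$ other than $P$ meets $R$. In that case $\tau_G(S)$ equals $\tau_{H+P}(S)$ when $P\in E$, and equals $\tau_H(S)$ when $P\notin E$. Hence
\[
\sum_Sw(S)\big(\tau_G(S)-\tau_H(S)\big)=-\sum_{P\in E}Y_P\sum_{S\supseteq P}\rho_{S\setminus P}\big(\tau_{H+P}(S)-\tau_H(S)\big),
\]
which is the total change made during the second pass.

\step{Memory}
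Let $U_v$ count the neighbors $u$ of $v$ that have $q_u\ge q_v$ and are compatible with $v$. Then $H$ has at most $\sum_{v\in R}d_v+\sum_vU_v$ edges.

A sum $U$ of independent $[0,1]$-valued variables satisfies $\E[e^U]\le e^{2\E[U]}$, because $e^x\le1+2x$ on $[0,1]$. Applying this to $\sum_{v\in R}d_v/n$ and using \eqref{eq:budget} gives
\[
\E\exp\Big(\frac1n\Big(\sum_{v\in R}d_v-8M\Big)\Big)\le1.
\]
Given $\chi_v$, the variable $U_v$ is binomial with mean at most $d_v/q_v$. Thus $\E\exp(U_v-2d_v/q_v)\le1$. The $U_v$ may be dependent, but \eqref{eq:budget} and convexity still give
\[
\E\exp\Big(\frac1n\Big(\sum_vU_v-8M\Big)\Big)\le\frac1n\sum_v\E\exp\Big(U_v-\frac{2d_v}{q_v}\Big)\le1.
\]
By Markov's inequality, each of the two sums exceeds $8M+\lambda n$ with probability at most $e^{-\lambda}$.
\end{proof}

\subsection{The Complete Algorithm}\label{sec:complete}

Algorithm~\ref{alg:full} averages $T$ estimates, normalizes the average, and boosts the success probability by parallel repetition.

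\begin{algorithm}[ht]
\caption{Estimating the $k$-graphlet distribution}\label{alg:full}
\KwIn{the stream of $G$ and parameters $k,\alpha,\delta,T$}
Run \textsc{Weights}, also keeping the first $kn$ edges of its first pass\;
\lIf{$m\le kn$}{\Return the exact distribution}
$M\gets\max\{n,\lceil48\sqrt{C_kn/T}/\alpha\rceil\}$, and compute the $q_v$ from \eqref{eq:q}\;
\ForEach{of $\Theta(\ln\frac2\delta)$ independent runs, in parallel}{
Call \textsc{Estimate} $T$ times in sequence, with fresh randomness each time\;
Let $\bar\bl$ be the average of the results and $\bar L$ the sum of its coordinates\;
Abandon the run if some call is about to store more than $16M+2n\ln(32T)$ edges, or if $\bar L\le0$; otherwise the run yields $\bar\bl/\bar L$\;}
Pick a yielded vector within $L_2$ distance $2\alpha/3$ of the vectors of more than half of all runs (if there is none, pick any distribution)\;
\Return its Euclidean projection onto the probability simplex\;
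\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Passes and Memory.}
Preprocessing takes $k-2$ passes and $O(kn)$ words by Section~\ref{sec:rates}. The runs share $2T$ further passes. Each run stores $O(n)$ words of colors and marks, and $O(M+n\log(2T))$ edges. The sums in Algorithm~\ref{alg:round} are evaluated by enumerating $k$-sets one at a time, and each term has $O(k\log n)$ bits. This needs $O(kn)$ words besides the output counters. Since $\sqrt{C_k}=k^{O(k)}$, the stated bound follows.

\step{Accuracy}
We may assume $m>kn$. Let $\sigma=\sqrt{C_kn/T}/M$, so that $\sigma\le\alpha/48$. Consider one run, at first without the cap on stored edges. Apply Theorem~\ref{thm:var} to each isomorphism class and to the family of all graphlets. Averaging $T$ independent estimates divides the variance by $T$, so
\[
\E\|\bar\bl-\bl\|_2^2\le\sum_i\sigma^2L\,l_i=\sigma^2L^2,\qquad \E(\bar L-L)^2\le\sigma^2L^2.
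\]
By Markov's inequality, each of $\|\bar\bl-\bl\|_2$ and $|\bar L-L|$ exceeds $4\sigma L$ with probability at most $1/16$. By Lemma~\ref{lem:round} and a union bound over the $T$ calls, the cap is exceeded with probability at most $1/16$. Thus, with probability at least $13/16$, the run is not abandoned, $\bar L\ge L/2$, and
\[
\Big\|\frac{\bar\bl}{\bar L}-\bmu\Big\|_2\le\frac{\|\bar\bl-\bl\|_2+|\bar L-L|\,\|\bmu\|_2}{\bar L}\le16\sigma\le\frac\alpha3.
\]
Call such a run good. By Hoeffding's inequality, more than half of the runs are good with probability at least $1-\delta$. In that event the vector of any good run is eligible to be picked. Any eligible vector is within $2\alpha/3$ of a good one, and so within $\alpha$ of $\bmu$. Projecting onto the simplex cannot increase the distance to $\bmu$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $k$ is fixed, $n$ is large, and hidden constants may depend on $k$. Graphs with fewer than $n$ vertices are padded with isolated ones. By taking coordinatewise medians of $O(1)$ parallel copies, we may assume that the algorithm outputs a vector within $L_\infty$ distance $\alpha$ of $\bmu$ with probability at least $0.99$. If the edges are split among $O(1)$ players, a $p$-pass algorithm with $s$ bits of memory gives a protocol with $O(ps)$ bits, in which the players hand on the memory state in stream order.

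\subsection{The Memory}

We encode a Gap-Hamming instance of dimension about $nr$ in the triangle count of a graph with degrees $\Theta(r)$. A Hadamard transform amplifies the gap $\sqrt{nr}$ by a factor $\sqrt r$. Out of about $nr^2$ triangles, this is a relative change of order $1/(r\sqrt n)$.

\begin{lemma}\label{lem:ghd}
There is $c_k>0$ with the following property. If $r$ is a power of two, $k\le r\le n/204$ and $\alpha\le c_k/(r\sqrt n)$, then any $p$-pass algorithm needs $\Omega(nr/p)$ bits.
\end{lemma}
\begin{proof}
Let $b=\lfloor n/(204r)\rfloor$ and $N=br^2=\Theta(nr)$. Alice holds $x\in\{\pm1\}^N$ and Bob holds $y\in\{\pm1\}^N$, where $\gamma=\langle x,y\rangle$ satisfies $|\gamma|\ge\sqrt N$. With public coins they apply the same random permutation and the same random sign flips to both vectors. This preserves $\gamma$. Afterwards $y$ is uniform, and $z=(x_iy_i)_i$ is independent of $y$ and uniform among the sign vectors with sum $\gamma$.

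\step{Rotating and Rounding}
Index the coordinates by $(\beta,i,j)\in[b]\times[r]\times[r]$. Let $A$ be an $r\times r$ Hadamard matrix, and define an orthogonal map $U$ by
\[
(Ux)_{\beta ih}=\frac1{\sqrt r}\sum_{j=1}^rA_{hj}\,x_{\beta ij}.
\]
Bob rounds each coordinate of $Uy$ to a nearest number of the form
\[
\tilde y_{\beta ih}=\frac1{10}\sum_{s=1}^{100}\sigma_{\beta ihs},\qquad\sigma_{\beta ihs}\in\{\pm1\}.
\]
Rounding a value $a$ causes an error of at most $1/10$ if $|a|\le10$, and of $|a|-10\le a^2/40$ otherwise. Each coordinate of $Uy$ is a normalized sum of independent signs, so its fourth moment is at most $3$. The vector $e=U^{-1}\tilde y-y$ depends only on $y$, and
\[
\E\|e\|_2^2\le N\Big(\frac1{100}+\frac3{1600}\Big)\le\frac N{50}.
\]
The matrix $\E[zz^{\top}]$ has diagonal entries $1$ and off-diagonal entries $\frac{\gamma^2-N}{N(N-1)}\ge0$. Its operator norm is therefore its row sum $\gamma^2/N$. Since $\langle Ux,\tilde y\rangle-\gamma=\langle x,e\rangle=\sum_iz_iy_ie_i$, independence gives
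\[
\E\big(\langle Ux,\tilde y\rangle-\gamma\big)^2\le\frac{\gamma^2}N\,\E\|e\|_2^2\le\frac{\gamma^2}{50}.
\]
So, with probability at least $0.92$, the number $\langle Ux,\tilde y\rangle$ has the sign of $\gamma$ and absolute value at least $\sqrt N/2$. Assume this from now on.

\step{The Graph}
For each $\beta\in[b]$ take a separate complete tripartite graph with parts $\{u_i\}_{i\in[r]}$, $\{v_j\}_{j\in[r]}$ and $\{w_{hs}\}_{h\in[r],s\in[100]}$. Give the edge $u_iv_j$ the sign $x_{\beta ij}$, the edge $v_jw_{hs}$ the sign $A_{hj}$, and the edge $u_iw_{hs}$ the sign $\sigma_{\beta ihs}$. This signed graph has $t_0=100br^3$ triangles. The products of their edge signs sum to $10\sqrt r\,\langle Ux,\tilde y\rangle$.

To obtain $G$, replace each vertex $v$ by two vertices $v^+,v^-$. Replace a positive edge $uv$ by $u^+v^+$ and $u^-v^-$, and a negative one by $u^+v^-$ and $u^-v^+$. Then $G$ has $204br\le n$ vertices. Alice supplies the edges between the first two parts and Bob supplies the rest. The degrees in the three parts are $101r$, $101r$ and $2r$, whatever the inputs. A signed triangle gives two triangles of $G$ if its sign product is $+1$, and none otherwise. Every triangle of $G$ arises in this way, so their number is
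\[
t=t_0+10\sqrt r\,\langle Ux,\tilde y\rangle.
\]
Thus $t-t_0$ has the sign of $\gamma$, and $|t-t_0|\ge5\sqrt{br^3}$.

\step{Reading the Sign from $\bmu$}
Call a vertex of $g_i$ universal if it is adjacent to all the others. Let $a_i$ be the number of universal vertices of $g_i$. Let $a'_i$ be the number of pairs consisting of a universal vertex and a triangle through it. Every triangle of $G$ has one vertex in each part, so double counting gives
\[
\sum_ia_il_i=\sum_v\binom{d_v}{k-1}=:\Sigma,\qquad
\sum_ia'_il_i=\theta t,\quad\text{where }\theta=2\binom{101r-2}{k-3}+\binom{2r-2}{k-3}.
\]
The numbers $\Sigma=\Theta(br^k)$ and $\theta=\Theta(r^{k-3})$ do not depend on the inputs. Hence both players know the coefficients $\psi_i=a'_i-a_i\theta t_0/\Sigma$, which are $O(1)$ in absolute value and satisfy
\[
\sum_i\psi_i\mu_i=\frac{\theta\,(t-t_0)}L.
\]
By Lemma~\ref{lem:L} we have $L=O(br^k)$. The right-hand side therefore has the sign of $\gamma$ and absolute value $\Omega(1/\sqrt{br^3})=\Omega(1/(r\sqrt n))$. Replacing $\bmu$ by its estimate changes the left-hand side by $O(\alpha)$, which preserves the sign if $c_k$ is small enough. The players thus solve Gap-Hamming with probability at least $0.9$, and Fact~\ref{fact:ghd} gives the bound.
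\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
We first prove the bound $\Omega(n/p)$. Take an instance of disjointness on $\lfloor n/k\rfloor-1$ elements. For each element create a separate path on $k$ vertices. Its first edge is present exactly when Alice has the element, and its last edge exactly when Bob has it. Add one separate $k$-clique. The clique has frequency $1$ if the sets are disjoint, and at most $1/2$ otherwise. Since $\alpha<1/4$, Fact~\ref{fact:disj} gives the bound.

Now let $r^*=\min\{c_k/(\alpha\sqrt n),\,n/204\}$, so that $nr^*=\Theta(\min\{\sqrt n/\alpha,\,n^2\})$. If $r^*\ge2k$, then Lemma~\ref{lem:ghd} with a power of two $r\in(r^*/2,r^*]$ gives $\Omega(nr^*/p)$. If $r^*<2k$, the same bound follows from $\Omega(n/p)$. Together the two bounds prove the theorem.
\end{proof}

\subsection{The Number of Passes}

Our preprocessing spends its passes finding out which vertices are close to vertices of large degree. The next proof shows that an accurate estimate can reveal such distances.

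\begin{proof}[Proof of Theorem~\ref{thm:passes}]
Let $h=p+1$ and $\ell=2h$. The assumption on $p$ says that $\ell+2\le(k-2)/2$. Take an instance of the problem in Fact~\ref{fact:go} with $N=\lfloor n/k\rfloor$ and $t=\lfloor n^{1/k^2}\rfloor\le N^{1/(4h)}$. Each player announces with one bit whether one of their functions takes some value $r$ times. We may assume that none does.

\step{Overlaying the Instances}
This step follows~\cite{GO}; we include it because we need a degree bound. Let $V_0,\dots,V_\ell$ be disjoint copies of $[N]$, and let $s\in V_0$ and $s'\in V_\ell$ be the copies of $1$. For $j\in[t]$, define a graph $\Gamma_j$ on these layers as follows. For each $i\in[h]$, join $x\in V_{i-1}$ to $f_{h+1-i,j}(x)\in V_i$, and join $x\in V_{\ell+1-i}$ to $f'_{h+1-i,j}(x)\in V_{\ell-i}$. Then $\Gamma_j$ has an $s$--$s'$ path of length $\ell$ exactly when \eqref{eq:chase} holds for $j$.

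Using public coins, relabel each of the layers $V_1,\dots,V_{\ell-1}$ of each $\Gamma_j$ by an independent uniform permutation. Let $\Gamma$ be the union of the resulting graphs. Each player knows all edges between one pair of consecutive layers, and lists them without repetition. In each $\Gamma_j$ a vertex has at most $r$ neighbors in any layer, so $\Gamma$ has maximum degree at most $2tr$.

If the answer is $1$, then $s$ and $s'$ are at distance $\ell$ in $\Gamma$. Suppose the answer is $0$. An $s$--$s'$ path of length $\ell$ must then take its successive edges from $\Gamma_{j_1},\dots,\Gamma_{j_\ell}$, where $j_i\ne j_{i+1}$ for some $i$. Fix such a sequence and such an $i$. Let $X\subseteq V_i$ be the set reached from $s$, layer by layer, using $j_1,\dots,j_i$. Let $X'\subseteq V_i$ be the set reached from $s'$ using $j_\ell,\dots,j_{i+1}$. Then $|X||X'|\le r^\ell$.

Condition on all permutations except that of layer $V_i$ in $\Gamma_{j_i}$. Now $X'$ is fixed and $X$ is a uniform set of a fixed size, so they meet with probability at most $r^\ell/N$. By a union bound over the sequences, the distance from $s$ to $s'$ exceeds $\ell$ except with probability $(tr)^\ell/N=o(1)$.

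\step{The Graph}
Put $d=2tr+2$ and $D=\lceil dn^{1/(k-1)}\rceil$. Form $G$ from $\Gamma$ by attaching $D$ new leaves to $s$, and adding two new vertices that form a triangle with $s'$. The first player supplies these edges. For large $n$ the graph has at most $n$ vertices. It has exactly one triangle, as $\Gamma$ is bipartite. Every vertex other than $s$ has degree at most $d$, so $\Phi\le(D+d)^{k-1}+nd^{k-1}=O(D^{k-1})$. Also $L\ge\binom D{k-1}$. By Lemma~\ref{lem:L}, $L=\Theta(D^{k-1})$.

\step{The Frequency Gap}
Let $g$ be the $k$-vertex graph consisting of a path with $\ell$ edges, $k-\ell-3$ leaves attached to one end, and two more vertices forming a triangle with the other end.

If $s$ and $s'$ are at distance $\ell$, then a shortest path between them, the triangle, and any $k-\ell-3$ of the new leaves induce $g$. So the frequency of $g$ is
\[
\Omega\big(D^{-(\ell+2)}\big)=\Omega\big(D^{-(k-2)/2}\big)=\omega(n^{-1/2}).
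\]
The last step holds because $D=\tilde O(n^{1/(k-1)+1/k^2})$ and $(k-2)\big(\frac1{k-1}+\frac1{k^2}\big)<1$.

Now suppose the distance exceeds $\ell$. Any copy of $g$ uses the unique triangle, so its path starts at $s'$ and avoids $s$. The copy is then determined by $k-3$ successive choices of a neighbor of a vertex of degree at most $d$. So the frequency of $g$ is $O(d^{k-3}/D^{k-1})=O(1/n)$.

An estimate with error $n^{-1/2}$ separates the two cases. The $p$ passes are simulated in $h-1$ rounds, so Fact~\ref{fact:go} gives a memory bound of $\Omega(tN/\log N)=\Omega(n^{1+1/k^2}/\log n)$ bits.
\end{proof}

\section{Conclusion}

For fixed $k$ and any constant number $p\ge k$ of passes, approximating the $k$-graphlet distribution within $\alpha<1/4$ takes $\min\{n^2,\,n+\sqrt n/\alpha\}$ bits, up to a factor $O(\log n)$. Attaining this bound at every accuracy takes $\Theta(k)$ passes. The improvement over independent sampling comes from letting many graphlets share the stored edges while cancelling their correlations of order at most two.

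Two questions remain open. When the number $p$ of passes grows, the accuracy term is $\sqrt{n/p}/\alpha$ in our upper bound and $\sqrt n/(p\alpha)$ in our lower bound, and we do not know the correct dependence on $p$. We also do not know whether our memory bound can be achieved in near-linear time.

\end{document}
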